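# The Price of a Stronger Norm in Distribution-Free Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well a regression function from a class $G$ of $[0,1]$-valued functions can be learned in an arbitrary rearrangement-invariant norm, when the design distribution is unknown and the noise is subgaussian. We give a formula for the minimax risk, in terms of a local version of the fat-shattering dimension, which is accurate up to a factor $O(\log^4 n)$. The upper bound holds for every class. It is attained in all norms at once by one rule, whose output may lie outside $G$. The lower bound holds whenever the functions in $G$ agree at some point, or $G$ is convex and not contained in a line. If the fat-shattering dimension at scale $t$ is of order $t^{-p}$, the minimax $L_q$ risk is of order $n^{-1/(p+2)}$ for all $1\le q<p+2$, and is $n^{-1/q}$ up to logarithmic factors for $p+2\le q<\infty$. Thus a stronger norm costs nothing until $q=p+2$. For every $q>2$, least squares misses these rates by a power of $n$ on certain kernel machines.**

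***Index Terms*—Covariate shift, fat-shattering dimension, kernel machines, learning sample complexity, rearrangement-invariant norms.**

## I. Introduction

This paper concerns the way in which the sample complexity of regression depends on the norm that measures the error.

Let $G$ be a nonempty class of functions from a space $\Omega$ into $[0,1]$. We observe a sample $S_n$ of $n\ge2$ independent copies of a pair $(X,Y)$, where $X$ has an unknown distribution $\mu$ and

$$Y=T(X)+\xi,\qquad \mathbb E(e^{\lambda\xi}\mid X)\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R. \tag{1.1}$$

The target $T$ maps $\Omega$ into $[0,1]$. Condition (1.1) covers standard Gaussian noise and all labels with values in $[0,1]$. A learning rule maps $S_n$ to a function $L=L_{S_n}$ from $\Omega$ into $[0,1]$, which need not belong to $G$.

Let $E$ be a rearrangement-invariant norm with $\|1\|_E=1$. The *risk* of the rule is the norm of the random variable $L(X)-T(X)$, where both the sample and the independent test point $X\sim\mu$ are random. For $E=L_q$, it is the $q$th root of the expected $q$-loss. Set

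$$\mathcal R_n(G,E)=\inf_L\sup\|L(X)-T(X)\|_E,$$

where the supremum is over all $\mu$, all $T\in G$, and all noise satisfying (1.1).

Mendelson [13] asked what one has to pay for approximating $T$ in a stronger norm than $L_2$. For classes with uniform entropy $O(t^{-p})$, $p<2$, he showed that a $q$-loss of $\varepsilon$ is reached with $O(\varepsilon^{-(2-2/q)(1+p/2)})$ examples when $q\ge2$. That argument uses the values of $T$. Noisy labels can replace them when $q=2$. For other $q$ they cannot, since the minimizer of $\mathbb E|g-Y|^q$ need not be the conditional mean.

Two parts of the question are well understood. When the values of $T\in G$ are observed exactly, the fat-shattering dimension controls the distribution of the error [3]. In the presence of noise, entropy methods give the $L_2$ risk [5], [14], [19], and the distribution-free rate is $n^{-1/(p+2)}$ for every $p>0$ [15]. Interpolating this with the trivial $L_\infty$ bound gives only $n^{-2/(q(p+2))}$ in $L_q$, $q>2$.

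Optimal rates in other norms are classical for smoothness classes under regular designs [17]. For Besov classes, wavelet shrinkage is nearly optimal in many norms at once, and the exponent changes at a critical norm [7]. For finite classes there are $L_q$ aggregation bounds in white noise [8], oracle inequalities obtained by betting on signs [11], and a bound on the probability that the error exceeds a prescribed level [2]. The last of these is the closest earlier result. We know of no earlier determination of the risk for general classes and norms.

Our answer uses the following parameter.

*Definition 1.1:* A set $\{x_1,\dots,x_d\}$ is *locally $t$-shattered* by $G$ if there are numbers $z_1,\dots,z_d$ such that for every $\sigma\in\{-1,1\}^d$, some $g\in G$ satisfies

$$t\le\sigma_i(g(x_i)-z_i)\le24t,\qquad i=1,\dots,d.$$

Let $\mathrm{loc}_t(G)$ be the supremum of the cardinalities of such sets.

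Dropping the upper bound gives $t$-shattering and the fat-shattering dimension $\mathrm{fat}_t(G)$. The two dimensions coincide for convex classes (Lemma 4.1). A related "gapped" dimension is studied in [9]. There the shattering functions stay near two witnesses, but the witnesses may be far apart.

Put $\varphi_E(m)=\|1_{[0,m]}\|_E$ for $m\le1$ and $\varphi_E(m)=1$ for $1\le m\le\infty$. Define

$$\Psi_n(G,E)=\sup_{t>0}\ t\,\varphi_E\!\left(\frac{\mathrm{loc}_t(G)}{nt^2}\right). \tag{1.2}$$

About $t^{-2}$ observations are needed to decide the sign at one locally shattered point. Hence an error of size $t$ can be hidden on a set of measure about $\mathrm{loc}_t(G)/(nt^2)$. Our main result says that there is no other obstruction, in any norm.

*Theorem 1.2:* There are absolute constants $C,c$ for which the following holds.

1) For every $G$ and $n$ there is a rule $L$ such that for every $\mu$, every target $T$ (in $G$ or not), every noise satisfying (1.1), and every $E$,
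$$\|L(X)-T(X)\|_E\le C\inf_{g\in G}\|g(X)-T(X)\|_E+C\,\Psi_n(G,E)\log^4n .$$

2) If all the functions in $G$ agree at some point, then $\mathcal R_n(G,E)\ge c\,\Psi_n(G,E)$ for every $E$. The same holds, with a constant depending only on $G$, if $G$ is convex and not contained in a line.

Some assumption is needed in the second part. The class of constant functions has $L_q$ risk of order $n^{-1/2}$, although $\Psi_n$ is of order $n^{-1/q}$ for $q>2$. Without any assumption, the lower bound holds at every scale at which $\mathrm{loc}_t(G)\ge8\log(n+1)$ (Lemma 4.2).

For classes of polynomial size, the logarithms can be removed below a critical exponent.

*Theorem 1.3:* Let $p>0$ and $1\le\gamma\le n$, and assume that $\mathrm{fat}_t(G)\le\gamma t^{-p}$ for all $t>0$.

1) There is a rule $L$ such that for every $\mu$, every $T$, every noise satisfying (1.1), and every $1\le q<\infty$,
$$\|L(X)-T(X)\|_q\le C_q\inf_{g\in G}\|g-T\|_{L_q(\mu)}+C_{p,q}\begin{cases}(\gamma/n)^{1/(p+2)},&q<p+2,\\[2pt] \big((\gamma/n)\log^3(en/\gamma)\big)^{1/q},&q\ge p+2.\end{cases}$$

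2) If also $\mathrm{fat}_t(G)\ge\gamma^{-1}t^{-p}$ for all small $t$, then for all large $n$ and every $1\le q<\infty$,
$$\mathcal R_n(G,L_q)\ge c_{p,\gamma}\max\{n^{-1/(p+2)},\ n^{-1/q}(\log n)^{-1/p}\}.$$

Thus, when $\mathrm{fat}_t(G)$ is of order $t^{-p}$ and $T\in G$, the sample complexity of reaching a $q$-loss of $\varepsilon$ is $\Theta(\varepsilon^{-(p+2)/q})$ for $q<p+2$. For larger $q$ it is $\varepsilon^{-1}$, up to logarithmic factors. Neither convexity nor the restriction $p<2$ is needed.

The proofs of the upper bounds use *detectors*. A detector at scale $t$ reports the sign of the error of a prediction, provided that this error is of order $t$. It may behave arbitrarily on larger errors, which is why a local dimension bounds the number of detectors we need. We arrange the detectors in a decision list, so that coarse ones overrule fine ones. The list is then written as a telescoping sum in which the complexity of a coarse scale is charged only where the error is large.

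Section II constructs the detectors, and Section III combines them into a learning rule. The two theorems are proved in Section IV. Sections V and VI contain consequences, including an optimal bound under a change of measure and a lower bound for least squares.

We end with some notation. Throughout, $t_j=2^{-j}$, and $f^*$ is the nonincreasing rearrangement of $|f|$ on $[0,1]$. Rearrangement-invariant norms are Banach function norms on $[0,1]$ in the sense of [4], and $\|f\|_E=\|f^*\|_E$ for a random variable $f$. We use two facts from [4, Ch. 2]. First, $\varphi_E(m)/m$ is nonincreasing. Second,

$$\int_0^yf_1^*\le\int_0^yf_2^*\ \text{ for all }0<y<1\quad\Longrightarrow\quad\|f_1\|_E\le\|f_2\|_E. \tag{1.3}$$

As usual, we disregard questions of measurability. The letters $C,c$ denote positive constants which may change between occurrences, and subscripts indicate their dependence on parameters.

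## II. Combinatorial Estimates

Fix a sequence $x_1,\dots,x_N\in\Omega$, with repetitions allowed.

*Definition 2.1:* A *detector* is a function $b:\{1,\dots,N\}\times[0,1]\to[-1,1]$ which is continuous in its second variable. It is *$t$-correct for $g$ at the index $s$* if, for every $a\in[0,1]$ such that $u=g(x_s)-a$ satisfies $|u|\le t$,

$$b(s,a)\,u\ge0,\qquad b(s,a)=0\ \text{ if }|u|\le t/4,\qquad |b(s,a)|=1\ \text{ if }|u|\ge t/2 .$$

Our constructions use the disambiguation theorem of Alon, Hanneke, Holzman, and Moran [1]. A *partial class* is a set $\mathcal C\subset\{-1,1,*\}^M$. It shatters a set of coordinates if every sign pattern on that set is the restriction of one of its members. Put $\omega(y)=y\log^2(e+1/y)$ and $\omega(0)=0$.

*Lemma 2.2 [1]:* Let $d\ge0$ be a real number, and assume that $\mathcal C$ shatters no set of more than $d$ coordinates. Then there is a set of at most $\exp(CM\omega(d/M))$ sign vectors such that every member of $\mathcal C$ agrees with one of them wherever it differs from $*$.

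The proof is recalled in the Appendix.

### A. Arbitrary Classes

*Lemma 2.3:* Let $0<t\le1$ and $d=\mathrm{loc}_{t/16}(G)<\infty$. There is a family of at most $\exp(Cd\log^2(2N/t))$ detectors such that for every $g\in G$, one of them is $t$-correct for $g$ at all indices.

*Proof:* Let $\tau=t/16$ and $\Gamma=\tau\mathbb Z\cap[-1,2]$. Associate with $g$ the partial function on $\{1,\dots,N\}\times\Gamma$ whose value at $(s,z)$ is $\operatorname{sgn}(g(x_s)-z)$ if $\tau\le|g(x_s)-z|\le24\tau$, and $*$ otherwise.

A set shattered by these functions cannot contain distinct pairs $(s,z)$ and $(s',z')$ with $x_s=x_{s'}$ and $z\le z'$, because the pattern $(-1,1)$ is then impossible. Its points $x_s$ are therefore distinct, and they are locally $\tau$-shattered. Hence Lemma 2.2 applies with this $d$ and with $M\le49N/t$. It gives a family of sign functions $\theta$ of the required size.

Extend each $\theta(s,\cdot)$ by linear interpolation, and set

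$$b(s,a)=\tfrac12\big(\theta(s,a-6\tau)+\theta(s,a+6\tau)\big).$$

If $\theta$ agrees with the partial function of $g$, then after interpolation $\theta(s,z)=\operatorname{sgn}(g(x_s)-z)$ whenever $2\tau\le|g(x_s)-z|\le22\tau$. Let $0\le u\le16\tau$. Then $\theta(s,a-6\tau)=1$, so $b\ge0$. Moreover, $\theta(s,a+6\tau)$ equals $-1$ if $u\le4\tau$, and equals $1$ if $u\ge8\tau$. The case $u\le0$ is symmetric. □

### B. Classes of Polynomial Size

We first bound the covering numbers in the supremum norm. Set $r_i=(2/3)^i$.

*Lemma 2.4:* Fix $M$ points of $\Omega$ and real numbers $d_i\ge\mathrm{loc}_{r_i/3}(G)$, $0\le i<k$. There is a set of at most $\exp(CM\sum_{i<k}\omega(d_i/M))$ vectors such that each $g\in G$ is within $r_k$ of one of them at all the points. In particular, if the points are $t$-shattered and $r_k<t$, then

$$\sum_{i<k}\omega(d_i/M)\ge c. \tag{2.1}$$

*Proof:* The zero vector approximates every $g$ within $r_0$. Let $f$ be a vector obtained at stage $i$, and consider all $g$ within $r_i$ of $f$. Associate with each the partial function $\operatorname{sgn}(g-f)$, defined where $|g-f|\ge r_i/3$. A set shattered by these is locally $r_i/3$-shattered by $G$, so Lemma 2.2 applies with $d_i$. If $\theta$ is the sign vector which it assigns to $g$, then $f+\theta r_i/3$ is within $r_{i+1}$ of $g$. The first claim follows by induction.

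For the second, observe that the $2^M$ shattering functions are at mutual distance at least $2t$. □

Allowing a small exceptional set removes the dependence on $N$. The argument is the usual random extraction of coordinates; see [16] for closely related entropy bounds.

*Lemma 2.5:* Assume that $\gamma\ge1$ and $\mathrm{fat}_r(G)\le\gamma r^{-p}$ for all $r>0$. Let $0<t,m\le1$. There is a family of at most $\exp(C_p\gamma t^{-p}\log^2(e/m))$ detectors such that for every $g\in G$, one of them is $t$-correct for $g$ at all but at most $mN$ indices.

*Proof:* Let $P\subset G$ be a maximal set in which any two functions differ by more than $t/16$ at more than $mN$ indices. It is finite by compactness of $[0,1]^N$.

If $|P|\ge2$, draw $M=\lceil2m^{-1}\log|P|\rceil$ independent uniform indices. A given pair differs by at most $t/16$ at all of them with probability at most $|P|^{-2}$. Hence some choice separates all pairs. Apply Lemma 2.4 with $d_i=\gamma(r_i/3)^{-p}$ and the first $k$ for which $r_k\le t/32$. Summing over the geometrically spaced scales gives

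$$\log|P|\le C_p\gamma t^{-p}\log^2(e+Mt^p/\gamma).$$

Thus $y=\gamma^{-1}t^p\log|P|$ satisfies $y\le C_p\log^2(4+2y/m)$, which implies that $y\le C_p\log^2(e/m)$.

Let $\chi$ be odd, continuous, and nondecreasing, with $\chi=0$ on $[0,5/16]$ and $\chi=1$ on $[7/16,\infty)$. For $f\in P$, put $b(s,a)=\chi((f(x_s)-a)/t)$. This detector is $t$-correct for $g$ at every $s$ such that $|f(x_s)-g(x_s)|\le t/16$. The claim follows from the maximality of $P$. □

## III. Combining the Scales

Set $N=n+1$. Call a sequence $\ell_0,\dots,\ell_J$ *admissible* if $\ell_j\ge j+1$ and the following holds for every $x_1,\dots,x_N$ and every $j\le J$. There is a family $\mathcal B_j$ of at most $e^{\ell_j}$ detectors such that for each $g\in G$, one of them is $t_j$-correct for $g$ at all but at most $\ell_j/t_j^2$ indices. Put

$$\Delta_j=\Big(\sum_{k=0}^j\sqrt{\frac{\ell_k}{Nt_k}}\Big)^2 .$$

Both upper bounds follow from the next result.

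*Theorem 3.1:* For every admissible sequence there is a rule $h$ such that for every $\mu$, every $T$, every noise satisfying (1.1), every $g\in G$, and every $j\le J$,

$$\mathbb E\big(|h(X)-g(X)|-t_j\big)_+\le4\,\mathbb E\big(|g(X)-T(X)|-t_j/8\big)_++C\Delta_j. \tag{3.1}$$

We need two lemmas. In both, $x_1,\dots,x_N$ are fixed. The labels $Y_s=T(x_s)+\xi_s$ are revealed in order, where the $\xi_s$ are independent and $\mathbb Ee^{\lambda\xi_s}\le e^{\lambda^2/2}$. The first lemma is an instance of defensive forecasting [18].

*Lemma 3.2:* Let $\mathcal F$ be a finite indexed family of functions $f(s,a)$, continuous in $a\in[0,1]$, with $|f|\le1/2$. Let $\pi_f>0$ satisfy $\sum_f\pi_f\le1$. One can choose $a_s\in[0,1]$ as a function of $Y_1,\dots,Y_{s-1}$, without knowing $T$, so that for every $f\in\mathcal F$,

$$\mathbb E\sum_sf(s,a_s)(T(x_s)-a_s)\le2\,\mathbb E\sum_sf(s,a_s)^2+\log(1/\pi_f).$$

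*Proof:* Define

$$w_s(f)=\pi_f\exp\sum_{r\le s}\big(f(r,a_r)(Y_r-a_r)-2f(r,a_r)^2\big),\qquad H_s(a)=\sum_fw_{s-1}(f)f(s,a).$$

Choose $a_s=0$ if $H_s(0)\le0$. Otherwise choose $a_s=1$ if $H_s(1)\ge0$, and the smallest zero of $H_s$ if $H_s(1)<0$. In all cases $H_s(a_s)(T(x_s)-a_s)\le0$.

Let $z=f(s,a_s)(T(x_s)-a_s)$, so that $|z|\le|f(s,a_s)|\le1/2$. Conditionally on the past, the expectation of $w_s(f)/w_{s-1}(f)$ is at most $e^{z-z^2}\le1+z$. Therefore $\sum_fw_s(f)$ is a supermartingale, and $\mathbb Ew_N(f)\le1$ for every $f$. By Jensen's inequality $\mathbb E\log w_N(f)\le0$. This is the claim, since the noise is centered. □

Given detectors $b_i,\dots,b_j$, define their *decision list* by

$$F_{j+1,j}=0,\qquad F_{ij}=b_i+(1-|b_i|)F_{i+1,j}.$$

Then $|F_{ij}|\le1$. The differences $\psi_{ij}=F_{ij}-F_{i+1,j}$ satisfy

$$F_{0j}=\sum_{i=0}^j\psi_{ij},\qquad|\psi_{ij}|\le2|b_i|. \tag{3.2}$$

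Note that $\psi_{ij}$ does not depend on the coarser detectors $b_0,\dots,b_{i-1}$.

*Lemma 3.3:* For $k\le j$, let $b_k$ be $t_k$-correct for $g$ outside a set $B_k$ of indices. As functions of $(s,a)$, put $u=g(x_s)-a$ and

$$W_j=1-\prod_{k\le j}(1-|b_k|),\qquad V_j=W_j\max\{|u|,t_j/4\},\qquad R_j=\sum_{k\le j}t_k1_{B_k}(s).$$

Then $|b_j|\le W_j$, $|F_{0j}|\le W_j$, and

$$V_j\le F_{0j}\,u+2R_j,\qquad(|u|-t_j)_+\le V_j+R_j. \tag{3.3}$$

*Proof:* With $W_{-1}=0$, we have

$$F_{0j}=\sum_{k\le j}b_k(1-W_{k-1}),\qquad W_j=\sum_{k\le j}|b_k|(1-W_{k-1}).$$

This gives $|F_{0j}|\le W_j$, and $|b_j|\le W_j$ is clear from the definition.

Observe that if $W_{k-1}<1$ and $s\notin B_0\cup\dots\cup B_{k-1}$, then $|u|\le t_k$. Indeed, $|u|\le t_0$, and for $l<k$ the inequalities $|u|\le t_l$ and $|b_l|<1$ force $|u|<t_{l+1}$.

Suppose that some $k\le j$ satisfies both $W_{k-1}<1$ and $s\in B_k$, and take the smallest such $k$. By the observation, $|u|\le t_k\le R_j$. Hence $V_j\le R_j$ and $|F_{0j}u|\le R_j$, and (3.3) holds.

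Otherwise, for every $k\le j$ with $W_{k-1}<1$, the detector $b_k$ is correct at $s$ and $|u|\le t_k$. For these $k$ we have $b_ku=|b_k||u|$, and $b_k=0$ unless $|u|>t_j/4$. Thus $F_{0j}u=W_j|u|=V_j$. Finally, either $W_j=1$ and $|u|\le V_j$, or $W_j<1$ and $|u|\le t_j$. □

*Proof of Theorem 3.1:* We begin with a fixed sequence $x_1,\dots,x_N$. For $0\le i\le j\le J$, set

$$\ell_{ij}=\sum_{k=i}^j\ell_k,\qquad\kappa_{ij}=\sqrt{\frac{\ell_{ij}}{Nt_i}},\qquad\kappa_j=\sum_{i\le j}\kappa_{ij},\qquad\lambda_{ij}=\frac{t_i\kappa_{ij}}{128\,\kappa_j}.$$

Since $\sum_{i\le k}t_i^{-1/2}\le4t_k^{-1/2}$, we have $\kappa_j^2\le16\Delta_j$.

Let $\mathcal F$ consist of the functions $\lambda_{ij}\psi_{ij}$, for all $i\le j\le J$ and all $(b_i,\dots,b_j)\in\mathcal B_i\times\dots\times\mathcal B_j$. Give each the weight $\pi=2^{-i-j-2}e^{-\ell_{ij}}$. The weights sum to at most $1$, and $\log(1/\pi)\le3\ell_{ij}$ because $\ell_j\ge j+1$. Let $a_s$ be the forecasts of Lemma 3.2. For a function $f$ of $(s,a)$, write

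$$\langle f\rangle=\frac1N\,\mathbb E\sum_sf(s,a_s).$$

Fix $g\in G$, take the detectors $b_k\in\mathcal B_k$ which admissibility assigns to it, and use the notation of Lemma 3.3. Put $A_j=\max_{i\le j}\langle V_i\rangle$. By (3.2), $\psi_{ij}^2\le4W_i\le16V_i/t_i$. Lemma 3.2 therefore gives

$$\langle\psi_{ij}(T-a)\rangle\le\frac{32\lambda_{ij}}{t_i}\langle V_i\rangle+\frac{3\ell_{ij}}{N\lambda_{ij}}\le\frac{\kappa_{ij}}{4\kappa_j}A_j+384\,\kappa_{ij}\kappa_j .$$

Summing over $i$,

$$\langle F_{0j}(T-a)\rangle\le A_j/4+C\Delta_j. \tag{3.4}$$

Let $v=|g-T|$. Then

$$F_{0j}(g-T)\le W_jt_j/8+(v-t_j/8)_+\le V_j/2+(v-t_j/8)_+. \tag{3.5}$$

Also, $\langle R_j\rangle\le\sum_{k\le j}\ell_k/(Nt_k)\le\Delta_j$. Since $u=(T-a)+(g-T)$, the first inequality of (3.3), together with (3.4) and (3.5), yields

$$\langle V_j\rangle\le A_j/2+2\langle(v-t_j/8)_+\rangle+C\Delta_j .$$

The right-hand side is nondecreasing in $j$, so it also bounds $A_j$. Rearranging and using the second inequality of (3.3), we obtain

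$$\langle(|u|-t_j)_+\rangle\le4\langle(v-t_j/8)_+\rangle+C\Delta_j. \tag{3.6}$$

We now define the rule. Given $S_n$, a point $x$, and $s\le N$, run the forecaster on the sequence

$$X_1,\dots,X_{s-1},x,X_s,\dots,X_n$$

up to time $s$. This requires only the labels $Y_1,\dots,Y_{s-1}$. Let $h_s(x)$ be the $s$th forecast, and put $h=N^{-1}\sum_sh_s$.

The pair $(X,h_s(X))$ has the same distribution as $(X_s,a_s)$ in a run on $N$ independent copies of $(X,Y)$. Integrate (3.6) over the points of such a run. Then (3.1) follows from the convexity of $a\mapsto(|a-g(x)|-t_j)_+$. □

## IV. Learning Sample Complexity

### A. Upper Bounds

*Proof of Theorem 1.2, part 1:* Let $\tau=\sup\{t>0:\mathrm{loc}_t(G)\ge nt^2\}$, with $\sup\emptyset=0$. Then $\tau\le\Psi_n(G,E)$ for every $E$. If $\tau\ge1/16$, any rule will do. Otherwise let $J$ be the largest integer such that $t_J>\max\{16\tau,n^{-1/2}\}$. For $k\le J+4$, put

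$$m_k=\mathrm{loc}_{t_k}(G)/(nt_k^2)<1.$$

By Lemma 2.3, the sequence $\ell_j=C(\mathrm{loc}_{t_{j+4}}(G)+1)\log^2n$, $j\le J$, is admissible. By the Cauchy–Schwarz inequality,

$$\Delta_j\le C\log^3n\,\Big(\frac1{nt_j}+\sum_{k\le j+4}t_km_k\Big). \tag{4.1}$$

Let $h$ be the rule of Theorem 3.1. Define $L(x)$ to be a point nearest to $h(x)$ in the closure of $\{g(x):g\in G\}$. This rule does not depend on $E$. The rounding will allow us to absorb the term $1/(nt_j)$.

Fix $g\in G$, and set $D=|L(X)-g(X)|$ and $v=|g(X)-T(X)|$. Note that $D\le2|h(X)-g(X)|$. Consider the nonincreasing function

$$Z=\sum_{k=0}^{J+4}t_k1_{[0,m_k]}$$

on $[0,1]$. It satisfies $\|Z\|_E\le(J+5)\Psi_n(G,E)$. We claim that for every $r>128\tau$,

$$\mathbb E(D-r)_+\le16\,\mathbb E(v-r/256)_++C\log^3n\int_0^1(Z-r/256)_+. \tag{4.2}$$

We may assume that $\Pr\{D>r\}>0$. Let $j$ be the largest integer such that $8t_j>r$ and $\Pr\{4t_j<D\le8t_j\}>0$. Almost surely, $D>r$ implies $D>4t_j$.

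By the definition of $L$, two members of $G$ differ at some point by an amount between $4t_j$ and $9t_j$. Hence $\mathrm{loc}_{t_j}(G)\ge1$. Since $t_j>16\tau$, also $\mathrm{loc}_{t_j}(G)<nt_j^2$. It follows that $j\le J$ and $1/(nt_j)\le t_jm_j$.

On the event $\{D>4t_j\}$ we have $D\le4(|h(X)-g(X)|-t_j)$. Thus, by (3.1) and (4.1),

$$\mathbb E(D-r)_+\le16\,\mathbb E(v-t_j/8)_++C\log^3n\sum_{k\le j+4}t_km_k .$$

Every $t_k$ in this sum exceeds $r/128$. The sum is therefore at most

$$\int_0^1Z\,1_{\{Z>r/128\}}\le2\int_0^1(Z-r/256)_+.$$

As $t_j/8>r/256$, this proves (4.2).

For $0<y<1$, use the inequality $\int_0^yD^*\le yr+\mathbb E(D-r)_+$, and let $r$ decrease to $256(v^*(y)+Z(y)+\tau)$. Since $\int_0^1(f-f(y))_+=\int_0^yf-yf(y)$ for nonincreasing $f$, (4.2) gives

$$\int_0^yD^*\le C\int_0^y\big(v^*+\tau+Z\log^3n\big).$$

By (1.3), $\|D\|_E\le C\|v\|_E+C\Psi_n(G,E)\log^4n$. The triangle inequality completes the proof. □

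*Proof of Theorem 1.3, part 1:* Let $m_j=\gamma t_j^{-p-2}/N$, and let $J$ be the last index with $m_J\le1$. Thus

$$\gamma/N\le t_J^{p+2}\le2^{p+2}\gamma/N.$$

By Lemma 2.5, the sequence $\ell_j=C_p\gamma t_j^{-p}\log^2(e/m_j)$ is admissible if $C_p$ is large enough. Since $\log(e/m_j)\le C_p(J-j+1)$,

$$\Delta_j\le C_p\,t_J\,2^{-(p+1)(J-j)}(J-j+1)^2 .$$

Let $L=h$ be the rule of Theorem 3.1. For $q=1$, the claim follows from (3.1) with $j=J$. For $q>1$ and $y\in[0,1]$,

$$y^q\le(2t_J)^q+4^q\sum_{j\le J}t_j^{q-1}(y-t_j)_+,\qquad\sum_{j\ge0}t_j^{q-1}(y-t_j/8)_+\le C_qy^q .$$

For the first inequality, consider the $j$ with $2t_j<y\le4t_j$. The second follows by summing a geometric series. Hence (3.1) gives, for every $g\in G$,

$$\mathbb E|h(X)-g(X)|^q\le C_q\,\mathbb E|g(X)-T(X)|^q+C_{p,q}\,t_J^q\sum_{i=0}^J2^{(q-p-2)i}(i+1)^2 .$$

The last term is at most $C_{p,q}t_J^q$ if $q<p+2$, and at most $C_{p,q}t_J^{p+2}(J+1)^3$ otherwise. Take $q$th roots and apply the triangle inequality. □

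### B. Lower Bounds

The first lemma is standard.

*Lemma 4.1:* If a convex class $G$ $t$-shatters $\{x_1,\dots,x_d\}$ with witness $z$, then its restriction to these points contains $z+[-t,t]^d$. In particular, $\mathrm{loc}_t(G)=\mathrm{fat}_t(G)$.

*Proof:* For every $a\in\mathbb R^d$, one of the $2^d$ shattering functions satisfies $\sum_ia_i(g(x_i)-z_i)\ge t\sum_i|a_i|$. Hence no point of the cube can be strictly separated from their convex hull. □

*Lemma 4.2:* Let $t>0$, and assume one of the following:

a) all the functions in $G$ agree at some point;

b) $G$ is convex and $\mathrm{fat}_t(G)\ge2$;

c) $\mathrm{loc}_t(G)\ge8\log(n+1)$.

Then $\mathcal R_n(G,E)\ge c\,t\,\varphi_E(\mathrm{loc}_t(G)/(nt^2))$ for every $E$. This holds even if $\mu$ is known and the noise is standard Gaussian.

*Proof:* We may assume that $\mathrm{loc}_t(G)\ge1$. If it is infinite, replace it by a sufficiently large integer.

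In cases a) and c), take a locally $t$-shattered set $\{x_1,\dots,x_d\}$ with $d=\mathrm{loc}_t(G)$, witness $z$, and shattering functions $g_\sigma$. Let $x_0$ be the point of agreement in case a), and any point in case c). In case b), Lemma 4.1 gives such a system with $d=\mathrm{fat}_t(G)-1$, together with a point $x_0$ at which all the $g_\sigma$ agree.

Set $m=\min\{1,d/(4608\,nt^2)\}$ and

$$\mu=\frac md\sum_{i=1}^d\delta_{x_i}+(1-m)\delta_{x_0}.$$

Let $\sigma$ be uniform and $T=g_\sigma$. We bound the mutual information $I(\sigma;S_n)$ by standard inequalities [6]. We may reveal the component of $\mu$ from which each point was drawn.

An observation from the component $\delta_{x_i}$, $i\ge1$, contributes at most $(24t)^2/2$, by comparison with the law $N(z_i,1)$. Together these contribute at most $288nmt^2\le d/16$. The remaining observations carry no information in cases a) and b). In case c) they are at most $n$ Gaussian measurements of one number in $[0,1]$, and contribute at most $\frac12\log(n+1)\le d/16$.

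Since the $\sigma_i$ are independent, $\sum_iI(\sigma_i;S_n)\le d/8$. Let $\bar p$ be the average probability of error of any estimates of the $\sigma_i$. Fano's inequality and the concavity of the binary entropy $H$ give

$$H(\bar p)\ge\log2-1/8>H(1/4),$$

so $\bar p\ge1/4$. Apply this to the estimates $\operatorname{sgn}(L(x_i)-z_i)$, with ties broken arbitrarily. A wrong estimate implies that $|L(x_i)-T(x_i)|\ge t$. Hence, for some $\sigma$,

$$\frac1d\sum_{i=1}^d\Pr\{|L(x_i)-T(x_i)|\ge t\}\ge\frac14. \tag{4.3}$$

The risk is therefore at least $t\varphi_E(m/4)$. The claim follows because $\varphi_E(y)/y$ is nonincreasing. □

*Proof of Theorem 1.2, part 2:* The first assertion is case a) of Lemma 4.2.

If $G$ is convex and not contained in a line, its restriction to some two points has nonempty interior. Thus $\mathrm{fat}_r(G)\ge2$ for some $r>0$. Case b) covers all scales at which $\mathrm{fat}_t(G)\ge2$. If $\mathrm{fat}_t(G)=1$, then $r<t\le1/2$, and the term of (1.2) at scale $t$ is at most $1/r$ times the term at scale $r$. □

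*Proof of Theorem 1.3, part 2:* Let $t$ be small, and take a $t$-shattered set of $M=\lceil\gamma^{-1}t^{-p}\rceil$ points. Apply (2.1) with the first $k$ such that $r_k<t$.

For indices with $r_i\ge Kt$, we may use $d_i=3^p\gamma^2(t/r_i)^pM$. If $K=K(p,\gamma)$ is large, these indices contribute less than half of the constant in (2.1). There are only $O(\log K)$ other indices, and for them we use $d_i=\mathrm{loc}_{r_i/3}(G)$. Since $\omega(y)\to0$ as $y\to0$, there is some $t'\in[t/3,Kt]$ for which

$$\mathrm{loc}_{t'}(G)\ge c_{p,\gamma}t^{-p}.$$

Choose first $t=n^{-1/(p+2)}$, and then $t=(C_{p,\gamma}\log n)^{-1/p}$ with a large enough constant. For large $n$, case c) of Lemma 4.2 applies at $t'$ for both choices, and gives the two bounds. □

*Remark 4.3:* The usual median argument gives confidence $1-\delta$ at the cost of a factor $O(\log(2/\delta))$ in the sample size. Let $h_1,\dots,h_k$ be independent runs of a rule with $L_q$ risk $R$, and call a run good if $\|h_i-T\|_{L_q(\mu)}\le8R$. With probability at least $1-e^{-ck}$, at least $3k/4$ runs are good. On this event the pointwise median $h$ satisfies $|h-T|\le(4/k)\sum_{i\text{ good}}|h_i-T|$, so $\|h-T\|_{L_q(\mu)}\le32R$.

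## V. Basic Consequences

### A. When the Fat-Shattering Dimension Suffices

For convex classes, Lemma 4.1 allows us to use $\mathrm{fat}_t$ in (1.2). For $q\ge2$ convexity is unnecessary.

*Corollary 5.1:* For every $G$ and every $2\le q<\infty$,

$$\Psi_n(G,L_q)\le\sup_{t>0}\min\Big\{t,\Big(\frac{t^{q-2}\,\mathrm{fat}_t(G)}n\Big)^{1/q}\Big\}\le C\,\Psi_n(G,L_q)\log n .$$

*Proof:* The middle expression with $\mathrm{loc}_t$ in place of $\mathrm{fat}_t$ is $\Psi_n(G,L_q)$. This gives the first inequality.

For the second, suppose that $M\ge1$ points are $t$-shattered. If $t\ge n^{-1/2}$, then (2.1) holds with $k\le C\log n$. As $\omega(y)\le C\sqrt y$ for $y\le1$, some $t'\ge t/3$ satisfies $\mathrm{loc}_{t'}(G)\ge cM/k^2$. Because $q\ge2$, the term of $\Psi_n$ at $t'$ is at least $(c/k)\min\{t,(t^{q-2}M/n)^{1/q}\}$.

If $t<n^{-1/2}$, then $\mathrm{loc}_{t'}(G)\ge1$ for some $t'\ge t$, and the term at $t'$ is at least $t$. □

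*Example 5.2:* For weaker norms, the local dimension is needed. On $\{0,1,\dots,d\}$, let $G_1$ consist of all $[0,1]$-valued functions which vanish at $0$, and let $G_2$ consist of the $\{0,1\}$-valued ones. The two classes have the same fat-shattering dimension at every scale, but $\mathrm{loc}_t(G_2)=0$ for $t<1/48$. For $d\le n$, Theorem 1.2 shows that their $L_1$ risks are $\sqrt{d/n}$ and $d/n$, respectively, up to logarithmic factors.

### B. Change of Measure

Suppose that the rule is tested under a probability measure $\nu\le B\mu$. For kernel classes, optimal rates in this problem were obtained in [12] by tuning ridge regression according to $B$. The rule of Theorem 1.2 applies to every class and needs no information about $B$ or $\nu$.

*Corollary 5.3:* Let $L$ be the rule of Theorem 1.2. For every $T\in G$, $1\le q<\infty$, $B\ge1$, and $\nu\le B\mu$,

$$\Big(\mathbb E\int|L-T|^q\,d\nu\Big)^{1/q}\le C\,\Psi_{n/B}(G,L_q)\log^4n .$$

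If the functions in $G$ agree at some point, then for every rule the worst case of the left-hand side is at least $c\,\Psi_{n/B}(G,L_q)$, even when $\mu$ and $\nu$ are known.

*Proof:* The left-hand side is at most the risk in the norm

$$\|f\|_E=\Big(B\int_0^{1/B}(f^*)^q\Big)^{1/q}.$$

Here $\varphi_E(m)=\min\{1,Bm\}^{1/q}$, so $\Psi_n(G,E)=\Psi_{n/B}(G,L_q)$.

For the lower bound, use the construction of Lemma 4.2. Let $\nu$ spread mass $\min\{1,Bm\}$ uniformly over $x_1,\dots,x_d$ and place the rest at $x_0$. Then apply (4.3). □

## VI. Application: Kernel Machines

A ball in the reproducing kernel Hilbert space of a bounded kernel has $\mathrm{fat}_t=O(t^{-2})$, and smaller exponents follow from eigenvalue decay when the eigenfunctions are uniformly bounded [13]. By Theorem 1.3, every such ball, scaled into $[0,1]$, can be learned at rate $n^{-1/4}$ in all the norms $L_q$, $q<4$, whatever the design distribution.

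One may ask whether least squares over the ball already attains the rates of Theorem 1.3. It does not. The reason is that noise on the bulk of the space forces shrinkage on a rare set; a similar effect under covariate shift was found in [12].

Let $0<p<2$, $\beta=2/p-1$, and $\Omega=\{1,2,\dots\}$. Set

$$G=\Big\{\tfrac12+f:\ \sum_jj^\beta f(j)^2\le\tfrac14\Big\}.$$

This is a translated ball for the diagonal kernel $K(j,j)=j^{-\beta}$. By Lemma 4.1 and symmetry, a set $A$ is $t$-shattered exactly when $t^2\sum_{j\in A}j^\beta\le1/4$. Thus $\mathrm{fat}_t(G)$ is of order $t^{-p}$ for small $t$.

*Theorem 6.1:* For all large $n$ there are $\mu$ and $T\in G$ such that, under standard Gaussian noise, every least squares estimator $\hat g$ over $G$ satisfies

$$\mathbb E|\hat g(X)-T(X)|^q\ge c_{p,q}\,n^{-2/(p+2)}\qquad\text{for all }1\le q<\infty .$$

By Theorem 1.3, the optimal $q$-loss is $n^{-\min\{1,q/(p+2)\}}$ up to logarithmic factors. This is polynomially smaller for every $q>2$.

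*Proof:* Put

$$d=\lceil(16n)^{1/(\beta+2)}\rceil,\qquad\lambda_0=2^{-\beta-1}\sqrt{n/d^\beta},\qquad m=\lambda_0/(2n).$$

Both $d$ and $\lambda_0$ are of order $n^{p/(p+2)}$, so $m$ is of order $n^{-2/(p+2)}$. Let $\mu$ give mass $m$ to the point $1$ and spread the rest uniformly over $A=\{d+1,\dots,2d\}$. Take $T=\frac12+\frac141_{\{1\}}$.

Let $n_j$ be the number of observations at $j$, and let $U_j$ be the sum of $Y_i-\frac12$ over them. By Chernoff's bound and the law of large numbers, the following hold with probability tending to $1$:

$$\frac n{2d}\le n_j\le\frac{2n}d\ \ (j\in A),\qquad\sum_{j\in A}U_j^2\ge\frac n4,\qquad1\le n_1\le\lambda_0,\qquad U_1\le0.3\,n_1 .$$

Write $\hat g=\frac12+f$. There is a Lagrange multiplier $\lambda\ge0$ such that $(n_j+\lambda j^\beta)f(j)=U_j$ for all $j$. On the event above, the constraint gives

$$\frac14\ge\sum_{j\in A}j^\beta f(j)^2\ge\frac{d^\beta n/4}{(2n/d+\lambda(2d)^\beta)^2}.$$

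Since $2n/d\le\frac12\sqrt{nd^\beta}$, it follows that $\lambda\ge\lambda_0\ge n_1$. Hence $f(1)\le0.15$, and the error is at least $0.1$ on a set of measure $m$. □

## VII. Concluding Remarks

Several questions remain. We do not claim that the powers of the logarithm in Theorem 1.2, or in Theorem 1.3 for $q\ge p+2$, are optimal. We have also kept the noise level fixed. For exact observations and nonconvex classes, a single value may identify the target, and other combinatorial parameters are needed [10].

Our rule maintains exponentially many weights. In view of Theorem 6.1, it would be interesting to know whether the optimal $L_q$ rates for all kernel machines can be attained in polynomial time.

## Appendix: Disambiguation

*Proof of Lemma 2.2:* We follow the halving argument of [1]. If $d\ge M$, take all sign vectors. Assume that $d<M$.

For a subclass $\mathcal D$, let $s_i(\mathcal D)$ be the number of subsets of $\{i,\dots,M\}$ which it shatters. The empty set is counted when $\mathcal D\ne\emptyset$. Let $\mathcal D^\pm$ consist of the members of $\mathcal D$ whose $i$th coordinate is $\pm1$. A set shattered by either $\mathcal D^+$ or $\mathcal D^-$ is shattered by $\mathcal D$. If it is shattered by both, then $\mathcal D$ also shatters its union with $\{i\}$. Therefore,

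$$s_{i+1}(\mathcal D^+)+s_{i+1}(\mathcal D^-)\le s_i(\mathcal D).$$

Given $f\in\mathcal C$, start with $\mathcal D=\mathcal C$ and scan the coordinates in order. At coordinate $i$, predict the sign with the larger value of $s_{i+1}(\mathcal D^\pm)$, breaking ties in favor of $1$. If $f(i)$ is the opposite sign, record $i$, output $f(i)$, and replace $\mathcal D$ by the corresponding subclass. Otherwise, output the prediction and leave $\mathcal D$ unchanged.

The output agrees with $f$ wherever $f\ne*$, and it is determined by the set of recorded coordinates. The count $s_i(\mathcal D)$ never increases, is at least halved at each recorded coordinate, and stays positive because $f\in\mathcal D$.

If $d<1$, the initial count is $1$ and there is a single output. Otherwise the initial count is at most $(eM/d)^d$, so at most $k=d\log_2(eM/d)$ coordinates are recorded. Since $k\ge d$, the number of possible recorded sets is at most $(eM/d)^k\le\exp(CM\omega(d/M))$. □
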